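\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rand}{\mathsf R}
\newcommand{\ind}{\mathbf 1}

\title{Few-for-Many Solution Portfolios under Combinatorial Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner must often prepare a few solutions of a combinatorial problem before its values are revealed, and then uses the best of them. \citet{Drygala:2025} asked whether a near-optimal portfolio of $L$ solutions can be computed in polynomial time when the feasible solutions are given implicitly. They obtained a constant factor for one matroid with independent $0/1$ values. We answer the question for general independent values. Our algorithm \textsc{Info-Port} has ratio $c/37$ for every monotone submodular objective and every constraint with a $c$-balanced monotone contention resolution scheme. This gives constant factors for knapsacks, matchings, matroid intersections, and coverage by random sets. For additive values and an arbitrary constraint, \textsc{Cover-Port} loses a factor $O(\log L/\log\log L)$ relative to linear optimization. We prove that this loss is optimal unless $\mathrm{NP}=\mathrm{RP}$, and that shortest-path portfolios are hard to approximate even within exponential factors. The main tool is a linear program based on one observation: the latent assignment of scenarios to solutions carries at most $\log L$ bits, and all elements must share them.
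\end{abstract}

\section{Introduction}
Many systems face a large number of situations with a short list of plans fixed in advance. A navigation service may store a few routes for all traffic conditions, and an exchange may prepare a few matchings before it learns which pairs are viable. These are instances of the \emph{few-for-many} paradigm \citep{Lin:2025,Xue:2026}, in which each scenario is an objective and is served by the best plan on the list. When the goal is to optimize the expected value of that plan, the list is called a \emph{solution portfolio} \citep{Drygala:2025}.

The difficulty is that there are exponentially many candidate solutions and exponentially many scenarios. Moreover, the value of a portfolio comes from the upper tails of its members. Repeating the solution with the best mean gains nothing, and choosing disjoint solutions can lose an unbounded factor \citep{Drygala:2025}. A good portfolio must reuse elements, in different combinations and at suitable rates.

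Most existing guarantees require the candidates to be listed explicitly. In that case the portfolio value is a monotone submodular function of the chosen candidates, so the greedy algorithm applies \citep{Kleinberg:2018}. When every solution is a single element with an independent value, approximation schemes are known \citep{Segev:2021}. Neither approach handles an implicit combinatorial constraint.

The closest work is that of \citet[Sections~1 and~2.1]{Drygala:2025}. They ask whether approximately optimal portfolios can be computed in time polynomial in the description of the feasible family, and they name maximum coverage, knapsack, shortest paths, and spanning trees as examples. They give a constant-factor algorithm when the constraint is a single matroid, the objective is additive, and the values are independent and lie in $\{0,1\}$. Their algorithm samples from a prefix of greedily chosen disjoint bases, a construction tied to this setting. We know of no subsequent guarantee for other implicit constraints or for general weights.

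Our approach resembles an idea of \citet{Xue:2026} in multi-objective bandits. The chosen representatives induce \emph{latent groups} of objectives, but these groups need not be identified, and a combinatorial family of candidate sets can be controlled through a few shared base-level quantities. In our problem the latent groups partition an exponentially large scenario space. We show that it suffices to record, for each element separately, how its value is correlated with its presence in the winning solution. We obtain the following results.
\begin{itemize}
\item We give \textsc{Info-Port}, which has ratio $c/37$ for independent states and any monotone submodular objective, where $c$ is the balance of a monotone contention resolution scheme for the constraint (Theorem~\ref{thm:info}). This removes the restrictions to matroids, to additive objectives, and to $0/1$ values. The linear dependence on $c$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

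\item We give \textsc{Cover-Port}, which turns an $\alpha$-approximation for linear maximization over any feasible family into a portfolio algorithm for additive values with ratio $\Omega(\alpha\log\log L/\log L)$ (Theorem~\ref{thm:cover}).

\item We show that this loss cannot be avoided in general. There is a problem whose linear optimization version is exactly solvable in polynomial time, but whose portfolio version is hard to approximate beyond $O(\log\log L/\log L)$, even for i.i.d.\ $0/1$ values (Theorem~\ref{thm:hard}).

\item For minimization, we show that choosing two routes in a directed graph with $n$ arcs and independent $0/1$ costs is NP-hard to approximate within $2^n$ (Theorem~\ref{thm:path}).
\end{itemize}

\paragraph{Related Work.}
Portfolios for explicitly listed scenarios are the segmentation problems of \citet{Kleinberg:2004}. They are also studied as $K$-adaptability \citep{Buchheim:2019} and have recently been applied to retrieval \citep{Stouras:2026}. Worst-case portfolios for families of objectives appear in \citet{Gupta:2025} and \citet{Lin:2025}. From \citet{Drygala:2025} we take the plan of sampling the solutions independently, pruning them by contention resolution, and conditioning on the scenario in the analysis. The relaxation that determines the sampling rates, and the coupling that analyzes them, are new. \textsc{Cover-Port} adapts the threshold scan and greedy cover of \textsc{BiAFM-Greedy} \citep{Xue:2026}. Appendix~\ref{app:related} credits the other techniques we use.

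\section{Preliminaries}
We write $[n]=\{1,\ldots,n\}$ and $[a]_+=\max\{a,0\}$. The symbol $\log$ denotes the base-two logarithm, and information is measured in bits. For a vector $w$, let $w(S)=\sum_{e\in S}w_e$. For a vector $x$ with entries in $[0,1]$, the random set $\Rand(x)$ contains each index $e$ independently with probability $x_e$.

The feasible solutions form a family $\mathcal I\subseteq2^{[n]}$ that is closed under taking subsets and contains all singletons. Each element $e$ has a random state $X_e$ in a finite set $\Omega_e$, and the states are independent. We call $X=(X_1,\ldots,X_n)$ the \emph{scenario}. Let $\mathcal N=\{(e,\omega):e\in[n],\ \omega\in\Omega_e\}$. For a pair $i=(e,\omega)$, we write $e(i)=e$ and $p_i=\Prb(X_e=\omega)>0$. These probabilities are rational and are listed in the input.

The value of a solution is
\[
v_X(S)=f\bigl(\{(e,X_e):e\in S\}\bigr),
\]
where $f:2^{\mathcal N}\to\mathbb Q_+$ is monotone, submodular, and computable in polynomial time, and $f(\emptyset)=0$. We write $f(i\mid D)=f(D\cup\{i\})-f(D)$ and $F(y)=\E f(\Rand(y))$. The values are \emph{additive} if the states are nonnegative rationals and $v_X(S)=\sum_{e\in S}X_e$. In \emph{coverage by random sets}, each state is a subset of a universe and $v_X(S)=|\bigcup_{e\in S}X_e|$.

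\paragraph{Portfolios and Latent Groups.}
Given a budget $L\geq2$ in unary, a portfolio is a tuple $\mathbf S=(S_1,\ldots,S_L)\in\mathcal I^L$. Its value and the optimal value are
\[
V(\mathbf S)=\E_X\max_{j\in[L]}v_X(S_j),
\qquad
\OPT=\max_{\mathbf S\in\mathcal I^L}V(\mathbf S).
\]
An algorithm has ratio $\rho$ if it always returns a portfolio and $\E V(\mathbf S)\geq\rho\,\OPT$, where the expectation is over its internal randomness. Throughout, we fix an optimal portfolio $(S_1^\star,\ldots,S_L^\star)$ and let $J=J(X)$ be the smallest index $j$ that maximizes $v_X(S_j^\star)$. The events $\{J=j\}$ are the latent groups.

\paragraph{Contention Resolution.}
Let $P\subseteq[0,1]^n$ be a rational polytope of polynomial facet complexity that contains the indicator vectors of all feasible sets and has a polynomial-time separation oracle. A \emph{$c$-balanced monotone scheme} assigns to each $x\in P$ a randomized polynomial-time map $\pi_x$ with three properties:
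\begin{enumerate}
\item $\pi_x(A)\subseteq A$ and $\pi_x(A)\in\mathcal I$ for every $A\subseteq[n]$;
\item $\Prb\bigl(e\in\pi_x(\Rand(x))\mid e\in\Rand(x)\bigr)\geq c$ whenever $x_e>0$;
\item $\Prb(e\in\pi_x(A))\geq\Prb(e\in\pi_x(A'))$ whenever $e\in A\subseteq A'$.
\end{enumerate}
\citet{Chekuri:2014} construct such schemes with $c=1-1/\mathrm e-\epsilon$ for a matroid and any fixed $\epsilon>0$. They obtain $c=\Omega(1/r)$ for an intersection of $r$ matroids and for packing constraints in which each element appears in at most $r$ inequalities. The latter include a knapsack ($r=1$) and matchings ($r=2$). A scheme that is $(b,c)$-balanced in their terminology becomes $bc$-balanced in ours if each element is first discarded independently with probability $1-b$.

\section{Polynomial-Time Portfolio Algorithms}
We give one algorithm for constraints that admit contention resolution and another for arbitrary constraints.

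\subsection{Information-Budgeted Portfolios}
For $i=(e,\omega)$, consider the base-level quantity
\begin{equation}\label{eq:ystar}
y_i^\star=\Prb\bigl(e\in S_J^\star,\ X_e=\omega\bigr).
\end{equation}
A portfolio improves on a single solution because its winner tends to contain elements in favorable states. Each such correlation uses some of the information that $J$ carries about $X$. Since the states are independent and $J$ takes at most $L$ values, the total over all elements is at most $\log L$ bits.

We express this budget by linear constraints. Fix a rational $\Lambda\in[\log L,\,1.01\log L]$. Let $\mathcal Q$ be the set of nonnegative triples $(y,z,k)\in\mathbb R^{\mathcal N}\times\mathbb R^n\times\mathbb R^{\mathcal N}$ that satisfy
\begin{align}
&y_i\leq p_i,\qquad y_i\leq Lp_iz_{e(i)}
&&\text{for all } i\in\mathcal N,\label{eq:cap}\\
&\Bigl(z_e+\sum_{\omega\in\Omega_e}y_{e,\omega}\Bigr)_{e\in[n]}\in5P,\label{eq:poly}\\
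&k_i\geq(\ell+2)y_i-2^{\ell+1}p_iz_{e(i)}
&&\text{for all } i\in\mathcal N,\ \ell=0,\ldots,\lfloor\log L\rfloor,\label{eq:chord}\\
&\sum_{i\in\mathcal N}k_i\leq\Lambda.\label{eq:budget}
\end{align}
Up to a common scaling, $z_e$ is the rate at which element $e$ will be sampled. The ratio $y_i/(p_iz_{e(i)})$ measures how much more often the winner should contain the pair $i$ than a typical sample does. Eq.~(\ref{eq:chord}) charges $y_i$ times the logarithm of this ratio. The second inequality in Eq.~(\ref{eq:cap}) prevents a rare state from using more than the whole budget when it occurs.

\textsc{Info-Port}, shown in Algorithm~\ref{alg:info}, runs the continuous greedy method \citep{Calinescu:2011} over $\mathcal Q$ for total time $1/5$. It then draws $L$ independent sets at the resulting rates and prunes each to a feasible solution.

\begin{algorithm}[tb]
\caption{\textsc{Info-Port}: Information-Budgeted Portfolio}
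\label{alg:info}
\begin{algorithmic}[1]
\Require Budget $L$, probabilities $p$, objective $f$, polytope $P$, and scheme $\pi$
\State $N\gets200n$; $\eta\gets1/(5N)$; $(y,z,k)\gets0$
\For{$N$ iterations}
\State For each $i\in\mathcal N$, let $\widehat w_i$ be the mean of $(2000n)^2$ independent samples of $f(i\mid\Rand(y))$
\State Find $(y',z',k')\in\mathcal Q$ that maximizes $\sum_i\widehat w_iy_i'$
\State $(y,z,k)\gets(y,z,k)+\eta\,(y',z',k')$
\EndFor
\State $\bar x_e\gets z_e+\sum_\omega y_{e,\omega}$ for every $e\in[n]$
\For{$j\in[L]$, independently}
\State Draw $R_j\sim\Rand(z)$ and set $S_j\gets\pi_{\bar x}(R_j)$
\EndFor
\State \Return $(S_1,\ldots,S_L)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Constant-factor portfolios]\label{thm:info}
Suppose that $\mathcal I$ has a $c$-balanced monotone scheme. For independent states and any monotone submodular $f$, Algorithm~\ref{alg:info} runs in polynomial time and returns a portfolio with
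\[
\E V(\mathbf S)\geq\frac{c}{37}\,\OPT.
\]
\end{theorem}

Theorem~\ref{thm:info} gives ratio $1/59$ for every matroid, which covers maximum-weight spanning trees and cardinality-constrained coverage by random sets. It gives a constant ratio for knapsacks and matchings, and ratio $\Omega(1/r)$ for $r$ matroids. The dependence on $c$ has the best possible order. With deterministic values the problem is ordinary optimization, and $r$-dimensional matching has no approximation better than $O(1/r)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ \citep{Lee:2025}.

\subsection{Threshold-Cover Portfolios}
Some tractable families, such as the subsets of paths in an acyclic graph, have no scheme with constant balance. We now assume only that the values are additive and that an \emph{$\alpha$-approximate linear oracle} is available. Given $w\geq0$, it returns $S\in\mathcal I$ with $w(S)\geq\alpha\max_{S'\in\mathcal I}w(S')$.

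For a threshold $\theta$, define the tail weights $w_e^\theta=\E[X_e-\theta]_+$. The part of the portfolio value above $\theta$ is bounded by the tail weight of the union of its solutions, and maximizing that weight is a coverage problem. \textsc{Cover-Port}, shown in Algorithm~\ref{alg:cover}, lowers the threshold until a greedy cover collects tail weight at least $\theta$. It then compares this threshold with the mean of a single good solution.

\begin{algorithm}[tb]
\caption{\textsc{Cover-Port}: Threshold-Cover Portfolio}
\label{alg:cover}
\begin{algorithmic}[1]
\Require Budget $L$, a linear oracle, and additive values with $\theta_0=\sum_e\E X_e>0$
\State $S_0\gets$ the oracle's answer for the weights $(\E X_e)_{e\in[n]}$
\For{$\theta=\theta_0,\ \theta_0/2,\ \theta_0/4,\ldots$}
\State $U\gets\emptyset$
\For{$j=1,\ldots,L$}
\State $S_j\gets$ the oracle's answer for the weights $(w_e^\theta\,\ind[e\notin U])_{e\in[n]}$; $U\gets U\cup S_j$
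\EndFor
\If{$w^\theta(U)\geq\theta$}
\State \Return $(S_1,\ldots,S_L)$ if $\theta\geq\E v_X(S_0)$, and $(S_0,\ldots,S_0)$ otherwise
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

To state the guarantee, let
\[
h_L=\frac{\ln L}{\ln(1+\ln L)}\geq1,
\]
which grows as $\Theta(\log L/\log\log L)$.

\begin{theorem}[Portfolios for arbitrary constraints]\label{thm:cover}
For independent additive values and an $\alpha$-approximate linear oracle, Algorithm~\ref{alg:cover} makes $O(L\log(2n/\alpha))$ oracle calls and returns a portfolio with
\[
V(\mathbf S)\geq\frac{\alpha}{7h_L}\,\OPT.
\]
\end{theorem}

The loss in Theorem~\ref{thm:cover} depends only on the number of solutions deployed. It does not depend on the number of elements, the size of a solution, or the range of the values.

\section{Computational Lower Bounds}
The two guarantees leave open whether efficient linear optimization is by itself enough for a constant factor. We show that it is not.

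\begin{theorem}[Optimality of the general reduction]\label{thm:hard}
There are a constant $C$ and a class of succinctly described families $\mathcal I$ with the following properties.
\begin{enumerate}
\item For every rational weight vector, a maximum-weight member of $\mathcal I$ can be found exactly in deterministic polynomial time.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm has ratio $C/h_L$ on this class for all sufficiently large $L$, even for additive i.i.d.\ Bernoulli values.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:cover} and~\ref{thm:hard} determine the worst-case cost of passing from linear maximization to portfolio maximization: it is $\Theta(\log L/\log\log L)$. In the hard family, the solutions needed for a good portfolio encode a satisfying assignment of a formula. Any weight vector that favors one of them reveals the assignment through list decoding. Linear optimization is therefore easy, although it gives no help in finding these solutions.

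The routing example of \citet{Drygala:2025} is a minimization problem, and it is much harder to approximate.

\begin{theorem}[Shortest-path portfolios]\label{thm:path}
Consider a directed graph with $n$ arcs and independent Bernoulli arc costs. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds two $s$--$t$ paths whose expected minimum cost is within a factor $2^n$ of the optimum.
\end{theorem}

The proof uses very small probabilities. It rules out multiplicative guarantees, and it does not exclude guarantees with an additive error.

\section{Conclusion and Future Work}
We studied portfolios of implicitly described solutions under independent values. Contention resolution gives a constant factor, even for submodular objectives. Linear optimization alone gives a factor $\Theta(\log L/\log\log L)$, and shortest-path portfolios admit no useful multiplicative guarantee. The constant-factor algorithm never constructs the latent groups and uses only their element-wise statistics.

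We have not optimized the constant $37$, and our algorithms rely on independence. The family in Theorem~\ref{thm:hard} is built for the reduction. It remains open whether particular families outside Theorem~\ref{thm:info} admit constant factors. Two examples are maximum-weight paths in acyclic graphs and coverage with random weights on the universe.

\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\section{Extended Related Work}\label{app:related}

\paragraph{Information and selection.}
Splitting mutual information over independent coordinates, and then sampling a random codebook, are the two steps of Shannon's rate--distortion theorem \citep{Cover:2006}. \citet{Russo:2016} bound the gain from a data-dependent selection by mutual information. \citet{Chatterjee:2018} relate likelihood ratios to the number of samples needed to imitate one distribution with another. Our problem needs a non-asymptotic argument that allows rare large values and in which every codeword satisfies a combinatorial constraint.

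\paragraph{Stochastic submodular optimization.}
The model of independent states follows \citet{Asadpour:2016}. Lemma~\ref{lem:greedy} is the standard continuous greedy analysis \citep{Calinescu:2011}, applied against a random comparator as in \citet{Adamczyk:2016}. We include it because $f(\{i\})$ may greatly exceed $\OPT$ here. The use of a correlation inequality to combine monotone pruning rules is due to \citet{Chekuri:2014}. The proof of Theorem~\ref{thm:cover} uses a core--tail split in the spirit of \citet{Li:2013} and the threshold argument of \citet{SamuelCahn:1984}.

\paragraph{Hardness.}
Families made of disjoint blocks are a standard obstacle beyond matroids \citep{Babaioff:2007}. Encoding NP witnesses by list-decodable codes goes back to \citet{Kumar:1999}. Our proof of Theorem~\ref{thm:path} resembles the hardness argument for a shortest path with a disjoint counterpart \citep{Xu:2006}.

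\section{Analysis of the Information-Budgeted Method: \textsc{Info-Port}}

\subsection{The relaxation and its optimization}

\begin{lemma}[Information budget]\label{lem:budget}
For the vector $y^\star$ in Eq.~(\ref{eq:ystar}), there exist $z^\star$ and $k^\star$ such that $(y^\star,z^\star,k^\star)\in\mathcal Q$.
\end{lemma}

\begin{proof}
Define
\[
x_e=\Prb(e\in S_J^\star)=\sum_\omega y^\star_{e,\omega},
\qquad
u_e=\frac{|\{j:e\in S_j^\star\}|}{L},
\qquad
z^\star=3x+u.
\]
Both $x$ and $u$ are convex combinations of feasible indicator vectors. Hence $z^\star+x=4x+u\in5P$, which is Eq.~(\ref{eq:poly}). Clearly $y_i^\star\leq p_i$. If $y_i^\star>0$, then $u_{e(i)}\geq1/L$, so $Lp_iz^\star_{e(i)}\geq p_i\geq y_i^\star$. This proves Eq.~(\ref{eq:cap}).

Let $g(t)=t\ln t-t+1\geq0$, with $g(0)=1$. Fix $i=(e,\omega)$. If $x_e=0$, then $y_i^\star=0$ and $k_i^\star=0$ satisfies Eq.~(\ref{eq:chord}). Otherwise, set
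\[
t_i=\frac{y_i^\star}{p_ix_e},
\qquad
k_i^\star=\frac{p_ix_e\,g(t_i)}{\ln2}.
\]
The maximum of $\lambda t-g(t)$ over $t\geq0$ is $\mathrm e^\lambda-1$. Taking $\lambda=(\ell+2)\ln2$ and multiplying by $p_ix_e/\ln2$ gives
\[
(\ell+2)y_i^\star
\leq k_i^\star+\frac{2^{\ell+2}}{\ln2}\,p_ix_e
\leq k_i^\star+2^{\ell+1}p_iz_e^\star,
\]
because $2/\ln2<3$. This proves Eq.~(\ref{eq:chord}).

Let $Z_e=\ind[e\in S_J^\star]$. If $x_e>0$, then $p_{e,\omega}t_{e,\omega}=\Prb(X_e=\omega\mid Z_e=1)$. These numbers sum to one over $\omega$, so the terms $-t+1$ in $g$ cancel and
\[
\sum_\omega k^\star_{e,\omega}
=x_e\operatorname{KL}\bigl(\operatorname{law}(X_e\mid Z_e=1)\,\big\|\,\operatorname{law}(X_e)\bigr)
\leq I(X_e;Z_e)\leq I(X_e;J).
\]
The first inequality omits the nonnegative term for $Z_e=0$. The second holds because $Z_e$ is a function of $J$. Finally, independence and the subadditivity of conditional entropy give
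\[
\sum_eI(X_e;J)=H(X)-\sum_eH(X_e\mid J)\leq H(X)-H(X\mid J)\leq H(J)\leq\log L,
\]
which proves Eq.~(\ref{eq:budget}).
\end{proof}

For the final triple $(y,z,k)$ of Algorithm~\ref{alg:info}, define the \emph{cost} of a pair by
\[
\gamma_i=\left[\log\frac{y_i}{p_iz_{e(i)}}\right]_+,
\]
with $\gamma_i=0$ when $y_i=0$.

\begin{lemma}[Fractional solution]\label{lem:greedy}
The final triple always satisfies
\begin{equation}\label{eq:scaled}
\bar x\in P,\qquad y_i\leq\frac{p_i}{5},\qquad 0\leq\gamma_i\leq\log L,\qquad\sum_iy_i\gamma_i\leq\frac{\Lambda}{5}.
\end{equation}
Moreover, $\E F(y)\geq0.18\,\OPT$.
\end{lemma}

\begin{proof}
The triple $5(y,z,k)$ is an average of points of $\mathcal Q$, so it lies in $\mathcal Q$. This gives the first three claims in Eq.~(\ref{eq:scaled}), as well as $\sum_ik_i\leq\Lambda/5$. Suppose that $\gamma_i>0$. Put $t=y_i/(p_iz_{e(i)})\in(1,L]$ and $\ell=\lfloor\log t\rfloor$. The convex function $t\log t$ lies below its chord on $[2^\ell,2^{\ell+1}]$, so
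\[
t\log t\leq(\ell+2)t-2^{\ell+1}.
\]
Multiplying by $p_iz_{e(i)}$ and using Eq.~(\ref{eq:chord}), which is invariant under scaling, gives $y_i\gamma_i\leq k_i$. The fourth claim follows.

Now consider one iteration with current vector $y$, and let $w_i=\E f(i\mid\Rand(y))$. The random set $T^\star=\{(e,X_e):e\in S_J^\star\}$ has marginals $y^\star$ and satisfies $\E f(T^\star)=\OPT$. For every set $D$, we have $f(T^\star)\leq f(D)+\sum_{i\in T^\star}f(i\mid D)$. Taking $D\sim\Rand(y)$ independent of $T^\star$ yields
\[
\sum_iw_iy_i^\star\geq\OPT-F(y).
\]
Each sample used for $\widehat w_i$ lies in $[0,f(\{i\})]$. Since singletons are feasible, $\sum_ip_if(\{i\})\leq n\,\OPT$. Therefore
\[
\E\sum_ip_i|\widehat w_i-w_i|\leq\sum_i\frac{p_if(\{i\})}{2000n}\leq\frac{\OPT}{2000}.
\]
Both $y'$ and $y^\star$ are bounded by $p$, and $\sum_i\widehat w_iy_i'\geq\sum_i\widehat w_iy_i^\star$ by Lemma~\ref{lem:budget}. Conditionally on $y$, it follows that
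\[
\E\sum_iw_iy_i'\geq0.999\,\OPT-F(y).
\]
The set $\Rand(y+\eta y')$ stochastically contains the union of independent copies of $\Rand(y)$ and $\Rand(\eta y')$. Since $\sum_iy_i'\leq n$, the latter set equals $\{i\}$ with probability at least $\eta y_i'(1-\eta n)=0.999\,\eta y_i'$. Hence
\[
F(y+\eta y')-F(y)\geq0.999\,\eta\sum_iw_iy_i'.
\]
Iterating the last two inequalities $N=1/(5\eta)$ times gives
\[
\E F(y)\geq0.999\bigl(1-\mathrm e^{-0.999/5}\bigr)\OPT\geq0.18\,\OPT.\qedhere
\]
\end{proof}

\subsection{Rounding by a planted coupling}
In this subsection we fix a triple that satisfies Eq.~(\ref{eq:scaled}) and write $\pi=\pi_{\bar x}$. Every application of $\pi$ uses fresh randomness. The first lemma compares $L$ samples drawn without seeing the scenario with one sample that may depend on it.

\begin{lemma}[Best of $L$ samples]\label{lem:best}
Let a random set $R$ and an event $\mathcal E$ be defined jointly with $X$. Suppose that, for every scenario $\xi$ and every $A\subseteq[n]$,
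\begin{equation}\label{eq:dominate}
\Prb(R=A,\ \mathcal E\mid X=\xi)\leq L\,\Prb(\Rand(z)=A).
\end{equation}
Then the output of Algorithm~\ref{alg:info} satisfies $\E V(\mathbf S)\geq(1-1/\mathrm e)\,\E[\ind_{\mathcal E}\,v_X(\pi(R))]$.
\end{lemma}

\begin{proof}
Fix $\xi$ and $\theta\geq0$, and let $a=\Prb(v_\xi(S_1)>\theta)$. The solutions $S_j$ are i.i.d., so
\[
\Prb\Bigl(\max_jv_\xi(S_j)>\theta\Bigr)=1-(1-a)^L\geq(1-1/\mathrm e)\min\{1,La\}.
\]
By Eq.~(\ref{eq:dominate}), $\Prb(\mathcal E,\ v_\xi(\pi(R))>\theta\mid X=\xi)\leq\min\{1,La\}$. Integrating over $\theta$ and averaging over $\xi$ proves the claim.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
The output of Algorithm~\ref{alg:info} satisfies $\E V(\mathbf S)\geq0.1506\,c\,F(y)$.
\end{lemma}

\begin{proof}
Call a pair \emph{cheap} if $\gamma_i\leq\frac12\log L$ and \emph{expensive} otherwise. Since $f$ is subadditive, the restriction $\widetilde y$ of $y$ to one of these two classes satisfies $F(\widetilde y)\geq F(y)/2$. We use $\widetilde y$ to construct a triple $(X,R,\mathcal E)$ for Lemma~\ref{lem:best}.

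\emph{The coupling.}
Draw $D\sim\Rand(\widetilde y)$ and $G\sim\Rand(z)$ independently, so that $D\subseteq\mathcal N$ and $G\subseteq[n]$. Let $T$ consist of the pairs $i\in D$ for which $D$ contains no other pair of the element $e(i)$. Put
\[
a_i=\Prb(i\in T)\leq\widetilde y_i,
\qquad
q_i=\frac{a_i}{p_i}\leq\frac15.
\]
For each element $e$, we proceed as follows, with independent additional randomness.
\begin{itemize}
\item If $T$ contains a pair $(e,\omega)$, set $X_e=\omega$ and put $e$ in $R$.
\item Otherwise, set $X_e=\omega$ with probability $(p_{e,\omega}-a_{e,\omega})/(1-\sum_{\omega'}a_{e,\omega'})$. If $e\notin G$, leave $e$ out of $R$. If $e\in G$, put $e$ in $R$ with probability
\[
\frac{[z_e-q_{e,X_e}]_+}{z_e(1-q_{e,X_e})}\leq1.
\]
\end{itemize}
The variables attached to different elements are independent, and $\Prb(X_e=\omega)=p_{e,\omega}$. Thus $X$ has the required law. Given $X_e=\omega$, the first case occurs with probability $q_{e,\omega}$, so
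\begin{equation}\label{eq:channel}
\Prb(e\in R\mid X_e=\omega)=q_{e,\omega}+[z_e-q_{e,\omega}]_+=\max\{q_{e,\omega},z_e\}.
\end{equation}
Finally, let $\mathcal E=\{\gamma(D)\leq\log L\}$.

\emph{The likelihood ratio.}
Fix $\xi$ and $A$, and let $A^+=\{e\in A:q_{e,\xi_e}>z_e\}$. Every $e\in A^+$ has $y_{e,\xi_e}>0$, and hence $z_e>0$. By Eq.~(\ref{eq:channel}) and independence across elements,
\[
\Prb(R=A\mid X=\xi)
\leq\Prb(\Rand(z)=A)\prod_{e\in A^+}\frac{q_{e,\xi_e}}{z_e}
\leq\Prb(\Rand(z)=A)\prod_{e\in A^+}2^{\gamma_{e,\xi_e}}.
\]
When $X=\xi$, an element of $A^+$ can enter $R$ only through the first case of the construction. Thus $X=\xi$ and $R=A$ imply $(e,\xi_e)\in D$ for all $e\in A^+$. If the left side of Eq.~(\ref{eq:dominate}) is positive, these pairs have total cost at most $\log L$, and the last product is at most $L$. Hence Eq.~(\ref{eq:dominate}) holds.

\emph{The value of the planted solution.}
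Order $\mathcal N$ arbitrarily, and let $D_{<i}$ be the set of pairs of $D$ that precede $i$. Every pair in $T$ agrees with $X$. Monotonicity and submodularity therefore give
\[
v_X(\pi(R))
\geq f\bigl(\{i\in T:e(i)\in\pi(R)\}\bigr)
\geq\sum_i\ind[i\in T]\,\ind[e(i)\in\pi(R)]\,f(i\mid D_{<i}).
\]
Let $\overline R=G\cup\{e(i):i\in D\}\supseteq R$, and write $\varphi_e(A)=\Prb(e\in\pi(A))$. If $i\in T$, then $e(i)\in R$, and monotonicity of the scheme gives $\varphi_{e(i)}(R)\geq\varphi_{e(i)}(\overline R)$. Consequently,
\begin{equation}\label{eq:four}
\E[\ind_{\mathcal E}\,v_X(\pi(R))]
\geq\sum_{i:\widetilde y_i>0}\widetilde y_i\,
\E\Bigl[\ind[i\in T]\cdot\ind_{\mathcal E}\cdot\varphi_{e(i)}(\overline R)\cdot f(i\mid D_{<i})\Bigm|i\in D\Bigr].
\end{equation}
Given $i\in D$, each of the four factors is a nonnegative, nonincreasing function of the remaining independent membership indicators of $D$ and $G$. By the inequality of \citet{Harris:1960}, the expectation of their product is at least the product of their expectations. We bound these in turn.
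\begin{enumerate}
\item A union bound gives $\Prb(i\in T\mid i\in D)\geq1-\sum_\omega y_{e(i),\omega}\geq4/5$.
\item By Markov's inequality and Eq.~(\ref{eq:scaled}), $\gamma(D\setminus\{i\})\leq\frac12\log L$ with probability at least $1-2\Lambda/(5\log L)\geq0.596$. For the cheap class, this event implies $\mathcal E$ directly. For the expensive class, it forces $D=\{i\}$, and then $\mathcal E$ follows from $\gamma_i\leq\log L$.
\item The elements $e\neq e(i)$ belong to $\overline R$ independently, with probabilities at most $\bar x_e$. Balance and monotonicity of the scheme give $\E[\varphi_{e(i)}(\overline R)\mid i\in D]\geq c$.
\item The last factor is independent of the event $i\in D$, and $\sum_i\widetilde y_i\,\E f(i\mid D_{<i})=F(\widetilde y)$.
\end{enumerate}
Combining these bounds with Eq.~(\ref{eq:four}) and Lemma~\ref{lem:best} yields
\[
\E V(\mathbf S)\geq\Bigl(1-\frac1{\mathrm e}\Bigr)\cdot\frac45\cdot0.596\cdot c\cdot\frac{F(y)}{2}\geq0.1506\,c\,F(y).\qedhere
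\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:info}}
\begin{proof}
By Lemma~\ref{lem:greedy}, $\bar x\in P$, so every returned set is feasible. Lemmas~\ref{lem:greedy} and~\ref{lem:round} give
\[
\E V(\mathbf S)\geq0.1506\cdot0.18\,c\,\OPT\geq\frac{c}{37}\,\OPT.
\]
The polytope $\mathcal Q$ is described by Eq.~(\ref{eq:poly}) and $O(|\mathcal N|\log L)$ explicit inequalities. The separation oracle for $P$ therefore allows each of the $200n$ linear programs to be solved by the ellipsoid method. All other steps use polynomially many samples, evaluations of $f$, and calls to the scheme.
\end{proof}

\section{Proof of Theorem~\ref{thm:cover}}
\begin{proof}
Let $\mu=\max_{S\in\mathcal I}\E v_X(S)$ and $U^\star=\bigcup_jS_j^\star$. Write $U_\theta$ for the union constructed at threshold $\theta$. In each greedy step, some $S_j^\star$ has uncovered weight at least $(w^\theta(U^\star)-w^\theta(U))/L$, and the oracle collects at least an $\alpha$ fraction of this amount. Thus
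\begin{equation}\label{eq:greedycover}
w^\theta(U_\theta)\geq(1-\mathrm e^{-\alpha})\,w^\theta(U^\star)\geq\frac\alpha2\,w^\theta(U^\star).
\end{equation}
Some singleton has mean at least $\theta_0/n$, so $w^\theta(U_\theta)\geq\alpha(\theta_0/n-\theta)$. This is at least $\theta$ once $\theta\leq\alpha\theta_0/(2n)$, which bounds the number of oracle calls.

Let $\theta$ now denote the accepted threshold, and let $a=\Prb(X_e<\theta\text{ for all }e\in U_\theta)$. Scan $U_\theta$ in a fixed order and take the first value that is at least $\theta$, or zero if there is none. Each element is reached with probability at least $a$, independently of its own value. Hence
\[
\E\max_{e\in U_\theta}X_e\geq(1-a)\theta+a\,w^\theta(U_\theta)\geq\theta.
\]
The greedy portfolio therefore has value at least $\theta$. Since $\E v_X(S_0)\geq\alpha\mu$, the output satisfies
\begin{equation}\label{eq:algvalue}
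V(\mathbf S)\geq\max\{\theta,\alpha\mu\}.
\end{equation}

We next bound $\OPT$. If $\theta<\theta_0$, then the threshold $2\theta$ was rejected, and Eq.~(\ref{eq:greedycover}) gives $w^{2\theta}(U^\star)\leq4\theta/\alpha$. If $\theta=\theta_0$, the same bound follows from $w^{2\theta}(U^\star)\leq\theta_0$. With $Y_e=\min\{X_e,2\theta\}$, we obtain
\[
\OPT\leq\E\max_jY(S_j^\star)+\frac{4\theta}{\alpha}.
\]
For $\lambda>0$, independence and convexity give
\[
\E\exp\Bigl(\frac{\lambda Y(S_j^\star)}{2\theta}\Bigr)\leq\exp\Bigl(\frac{(\mathrm e^\lambda-1)\mu}{2\theta}\Bigr).
\]
Summing over $j$, applying Jensen's inequality, and choosing $\lambda=\ln(1+\ln L)$, we get
\[
\E\max_jY(S_j^\star)\leq\frac{2\theta\ln L+(\mathrm e^\lambda-1)\mu}{\lambda}=h_L(2\theta+\mu).
\]
By Eq.~(\ref{eq:algvalue}), $\OPT\leq(2h_L+h_L/\alpha+4/\alpha)V(\mathbf S)\leq7h_LV(\mathbf S)/\alpha$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}
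We use the following property of Reed--Solomon codes concatenated with Hadamard codes \citep{Kumar:1999,Guruswami:2000}. For every $d'\geq1$ and $\epsilon\in(0,1/2)$, there is a linear map $\mathrm{Enc}:\mathbb F_2^{d'}\to\mathbb F_2^n$ with $1/\epsilon\leq n\leq\operatorname{poly}(d'/\epsilon)$ for which two tasks take deterministic time $\operatorname{poly}(d'/\epsilon)$. The first is to evaluate $\mathrm{Enc}$. The second is, given a word in $\mathbb F_2^n$, to list all messages whose encodings agree with it in at least $(1/2+\epsilon)n$ positions.

\begin{proof}
\emph{Construction.}
Let $\psi$ be a Boolean formula with $d$ variables. For an integer $\tau\geq2$, let $K=2^s$ be the power of two in $[2\tau^3,4\tau^3)$, and set $L=K^\tau$. Choose the least $\tau$ for which $L\geq|\psi|$. Then $L=\operatorname{poly}(|\psi|)$ and $h_L=\Theta(\tau)$. Take the code above with $d'=sd$ and $\epsilon=1/(2\tau LK)$. Its $n$ positions are the elements.

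For $b\in\mathbb F_2^s$ and an assignment $\sigma\in\mathbb F_2^d$, write $b\otimes\sigma=(b_1\sigma,\ldots,b_s\sigma)\in\mathbb F_2^{sd}$. By linearity, there is a unique map $\chi_\sigma:[n]\to\mathbb F_2^s$, computable in polynomial time, such that
\[
\langle b,\chi_\sigma(e)\rangle=\mathrm{Enc}(b\otimes\sigma)_e
\qquad\text{for all } b \text{ and } e.
\]
We call its $K$ fibers the \emph{cells} of $\sigma$. Separately, partition $[n]$ into $\tau^2$ blocks $B_1,\ldots,B_{\tau^2}$ of size at most $\lceil n/\tau^2\rceil$, and let $m=\lfloor n/(\tau L)\rfloor$. The family $\mathcal I$, which is described by $\psi$, has two kinds of members:
\begin{itemize}
\item \emph{plain} sets, which have at most $m$ elements outside some block;
\item \emph{coded} sets, which are contained in a union of at most $\tau$ cells of one satisfying assignment of $\psi$.
\end{itemize}
The values are i.i.d.\ Bernoulli with mean $\tau/n$. Let $A=\{e:X_e=1\}$.

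\emph{Exact linear optimization.}
Since $\mathcal I$ is closed under taking subsets, we may replace negative weights by zero and remove those elements from the answer. So let $w\geq0$, sort the elements by nonincreasing weight, and let $W_\ell$ consist of the first $\ell$ of them. The best plain set is a block together with the $m$ heaviest elements outside it.

To find coded sets, run the list decoder on the two constant words, on the indicator of every $W_\ell$, and on the complements of these indicators. Split each decoded message into $s$ strings of length $d$, and keep the strings that satisfy $\psi$. For each assignment kept, form the union of its $\tau$ heaviest cells. Return the best plain or coded set found.

To prove correctness, suppose that a coded set $S$ of a satisfying assignment $\sigma$ is heavier than every plain set. We show that $\sigma$ is kept. Let $\beta_e=1$ for $e\in W_m$ and $\beta_e=1/\tau^2$ otherwise. This vector is the average of the indicators of the plain sets $B_a\cup W_m$, so $w(S)>\sum_ew_e\beta_e$. Since $w$ is a nonnegative combination of the indicators of the sets $W_\ell$, some $\ell$ satisfies
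\[
|S\cap W_\ell|>\beta(W_\ell).
\]
This forces $\ell>m$ and $|S\cap W_\ell|>\ell/\tau^2$. Hence some cell $\chi_\sigma^{-1}(\kappa)$ contains more than $\ell/\tau^3\geq2\ell/K$ elements of $W_\ell$. By the orthogonality of characters,
\[
|\chi_\sigma^{-1}(\kappa)\cap W_\ell|
=\frac1K\sum_{b\in\mathbb F_2^s}(-1)^{\langle b,\kappa\rangle}\sum_{e\in W_\ell}(-1)^{\mathrm{Enc}(b\otimes\sigma)_e}.
\]
The term $b=0$ contributes $\ell/K$. Therefore, for some $b\neq0$, the signs $\zeta_e=(-1)^{\mathrm{Enc}(b\otimes\sigma)_e}$ satisfy
\[
|\zeta(W_\ell)|>\frac{\ell}{K}>\frac{n}{\tau LK}=2\epsilon n.
\]
One of the two numbers $\zeta(W_\ell)\pm\zeta([n]\setminus W_\ell)$ then exceeds $2\epsilon n$ in absolute value. Thus $\mathrm{Enc}(b\otimes\sigma)$ agrees in more than $(1/2+\epsilon)n$ positions with a constant word, with the indicator of $W_\ell$, or with its complement. The decoder lists $b\otimes\sigma$, and one of its $s$ strings is $\sigma$. This proves the first claim.

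\emph{The gap.}
Suppose that $\sigma$ satisfies $\psi$. Form one solution for each of the $K^\tau=L$ ordered $\tau$-tuples of its cells, by taking their union. Any $\tau$ elements lie in a common member of this portfolio. Since $|A|$ has mean $\tau$ and variance at most $\tau$,
\[
\OPT\geq\E\min\{\tau,|A|\}=\tau-\frac12\E\bigl||A|-\tau\bigr|\geq\tau-\frac{\sqrt\tau}{2}\geq\frac\tau2.
\]
In contrast, every portfolio of plain sets has value at most
\[
\E\max_a|A\cap B_a|+Lm\frac\tau n
\leq1+\sum_a\E\binom{|A\cap B_a|}{2}+1
\leq2+\frac{n^2}{2\tau^2}\cdot\frac{\tau^2}{n^2}<3.
\]

Suppose that a randomized polynomial-time algorithm has ratio at least $8/\tau$. If $\psi$ is satisfiable, its output has expected value at least $4$. No portfolio has value above $\E|A|=\tau$, so with probability at least $1/\tau$ the output contains a set that is not plain. If $\psi$ is unsatisfiable, every feasible set is plain. Plainness is testable in polynomial time, so $O(\tau)$ repetitions decide satisfiability with one-sided error. Since $h_L=\Theta(\tau)$, the second claim follows for a sufficiently large constant $C$.
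\end{proof}

\section{Proof of Theorem~\ref{thm:path}}
\begin{proof}
Given a directed graph with terminals $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are arc-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ \citep{Fortune:1980}. Add vertices $s,t$ and arcs $ss_1,ss_2,t_1t,t_2t$. Let $n$ be the resulting number of arcs, and put $\delta=2^{-n-1}/n^2$. The arcs $ss_2$ and $t_2t$ have cost one with probability $\delta$. Every other arc has cost one with probability $\delta^2$.

Call a pair of $s$--$t$ paths \emph{valid} if they are arc-disjoint, one uses $ss_1$ and $t_1t$, and the other uses $ss_2$ and $t_2t$. A valid pair exists exactly when the given instance is positive. Its costs $C_1,C_2$ are independent nonnegative integers, so
\[
\E\min\{C_1,C_2\}\leq\E C_1\cdot\E C_2\leq n\delta^2\cdot n\delta=2^{-n-1}\delta^2.
\]
Now consider a pair that is not valid. If the paths share an arc, that arc has cost one with probability at least $\delta^2$. Otherwise, one path uses $ss_2$ and the other uses $t_2t$, and both arcs have cost one with probability $\delta^2$. In either case the expected minimum is at least $\delta^2$. A $2^n$-approximation must therefore return a valid pair whenever one exists, and validity can be checked in polynomial time.
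\end{proof}

\end{document}
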